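# Near-Optimal Planning in Non-Stationary Latent Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommender with an offline model of how its users respond and change could, in principle, follow the Bayes-optimal policy for that model. This policy solves a POMDP, and it is usually replaced by Thompson sampling, whose regret can be polynomially larger. We study how closely it can be approached in polynomial time. We propose an algorithm that plans by convex optimization and applies to any reward model. Suppose that the latent chain is stationary, has polynomially many states, and either switches rarely or satisfies a Doeblin condition. Then the $n$-round Bayes regret of our algorithm is at most
$$\exp\big(O(\sqrt{\log n\log\log n})\big)\,\big(\mathrm{OPT}+\sqrt{n\tilde L}\big),$$
where $\mathrm{OPT}$ is the regret of the Bayes-optimal policy and $\tilde L$ bounds the expected number of stationary segments. This factor is optimal up to the constant in the exponent, unless NP has randomized quasi-polynomial algorithms.

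## 1 Introduction

The intent of a user is hidden from a recommender and changes during their interaction. Logged data can reveal how each intent responds to each item, and which intents tend to follow which. A recommender that uses all of this would sometimes show an item only because the response is informative. It would also watch for a harmless change when that change tends to precede a costly one.

Hong et al. (2020b) formalized this problem as a *non-stationary latent bandit*, where the reward model is selected by a hidden Markov chain on a set $\mathcal S$. They proposed model-based Thompson sampling (mTS) and bounded its Bayes regret by $\tilde O(n^{2/3}\sqrt{|\mathcal S|\tilde L})$. Later analyses give $\tilde O(\sqrt{Kn\tilde L})$ for $K$ arms without context (Min and Russo, 2023; Song et al., 2026).

These bounds do not say whether an algorithm makes good use of the model that it is given. Consider the following example, after Russo and Van Roy (2018). There are $n$ equally likely fixed states, and arm $a$ pays $1$ in state $a$ and $0$ otherwise. One more arm pays $0$ and reveals the state. The optimal regret is at most $1$, while that of mTS is $(n-1)/2$.

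We therefore compare with the optimal policy *for the given model*, and ask what ratio an efficient algorithm can guarantee against $\mathrm{OPT}+\sqrt{n\tilde L}$. The additive term is the minimax rate for two arms, and does not depend on the size of the model. The answer is governed by the dynamics. For $|\mathcal S|\le n^{O(1)}$, we obtain the following.

| Latent chain | Ratio in polynomial time |
|---|---|
| Switch probabilities comparable to the stationary law | polylogarithmic (Theorem 2) |
| Doeblin condition, or $\tilde L=O(1)$ | $\exp(\Theta(\sqrt{\log n\log\log n}))$ (Theorems 1 and 3) |
| Unrestricted | at least $\lvert\mathcal S\rvert^{1/2-\gamma}$ for every $\gamma>0$ (Theorem 4) |

The lower bounds rest on standard complexity assumptions. The middle row is our main result. It shows that these POMDPs can be solved up to a subpolynomial factor without any observability assumption. It also shows that one expected switch is enough to rule out a polylogarithmic factor.

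Section 2 defines the problem and Section 3 presents the algorithm. We bound its regret in Section 4 and state the lower bounds in Section 5. Sections 6 and 7 cover prior work and limitations. All proofs are in the Appendix.

## 2 Setting

We use the model of Hong et al. (2020b) with two restrictions: the contexts are i.i.d. and the chain is stationary.

The sets of arms $\mathcal A=[K]$, contexts $\mathcal X$, and latent states $\mathcal S$ are finite. The states $S_1,S_2,\dots$ form a Markov chain with transition matrix $\phi$, where $S_1\sim\nu$ and $\nu\phi=\nu$. In round $t$, the agent sees an independent context $X_t\sim D$, pulls an arm $A_t$, and observes $Y_t\sim P_{S_t,z}$ for $z=(X_t,A_t)$. The observation consists of the reward and possibly a side signal. The reward has mean $\mu_s(z)\in[0,1]$ and variance at most $\sigma^2$. The model is known. We write $\mathcal H_t$ for the history before round $t$, and $b_t=\mathbb P(S_t=\cdot\mid\mathcal H_t)$ for the *belief*.

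A *rule* is a distribution $q$ on $\mathcal X\times\mathcal A$ with first marginal $D$. Playing $q$ means drawing $A_t\sim q(\cdot\mid X_t)$. Functions of $z$ are extended to rules by averaging. A policy maps $\mathcal H_t$ to a rule $\pi_t$. With $V_s=\max_q\mu_s(q)$ and $\Delta_s(q)=V_s-\mu_s(q)$, its *Bayes regret* is
$$\mathcal{BR}(n)=\mathbb E\sum_{t=1}^n\Delta_{S_t}(\pi_t).$$
We denote the minimum over all policies by $\mathrm{OPT}(n)$.

Let $p=1-\min_s\phi(s,s)$, $\tilde L=1+pn$, and $\tau=\min\{n,1/p\}$. Note that $n/\tau\le\tilde L$. The *Doeblin constant* $\alpha$ is the largest number in $[0,1]$ such that $\phi(s,s')\ge\alpha p\,\nu(s')$ for all $s,s'$. The chain can then be generated so that each round is independently, with probability $\alpha p$, a *reset* that redraws the state from $\nu$. The remaining transitions are unrestricted. We set
$$\kappa=\min\{\tilde L,1/\alpha\}.$$

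We compare distributions by $h(P,P')=1-\int\sqrt{dP\,dP'}\in[0,1]$, and write $h_z(s,s')=h(P_{s,z},P_{s',z})$. Recall that $\sqrt h$ is a metric, $\mathrm{TV}\le\sqrt{2h}$, and $\mathrm{KL}\ge2h$. Centering the reward at $1/2$ and applying the Cauchy–Schwarz inequality gives
$$|\mu_s(z)-\mu_{s'}(z)|\le\beta\sqrt{h_z(s,s')},\qquad\beta=\sqrt{2+8\sigma^2}.\tag{1}$$

For computation, we assume that the means and the numbers $h_z(s,s')$ are given, and that likelihoods can be evaluated. Logarithms are natural, and $C$ is a universal constant that may change between occurrences.

## 3 Model-Based Planning

Our algorithm, mPlan, works in phases. In each phase, it computes a sequence of rules in advance, and follows it until the sequence ends or the belief moves. Its constants are
$$\lambda=2+\lceil\log(|\mathcal S|\tau)\rceil,\qquad c=2^{25}\lambda^3+1,\qquad\varepsilon=2^{-15},\qquad\delta=2^{-21}.$$
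Its only tunable parameter is an integer $M\ge1$ such that $m=cM\le\tau/2$.

### 3.1 Known Models

Fix a belief $b$. We first summarize it by a *reference model*. Let $r(s,z)$ be the least $r$ such that $b\{s':h_z(s,s')\le r\}\ge2/3$, and let $s_z$ minimize $r(\cdot,z)$. The reference model answers $z$ with a draw from $P_{s_z,z}$. Let $v$ be a median of $V_s$ under $b$, and define
$$\psi(s,z)=h_z(s,s_z),\qquad\bar\mu(z)=\mu_{s_z}(z),\qquad g(s)=(V_s-v)_+,\qquad\ell(q)=(v-\bar\mu(q))_+.$$
We call $\psi$ the *surprise*. The function $\ell$ is the cost of a rule in a typical state, and $g$ is the cost of overlooking a better state.

A *plan* is a sequence of rules $q=(q_1,\dots,q_T)$ with $1\le T\le M$. For a state sequence $w$, let
$$\Psi_k(w)=\sum_{j<k}\psi(w_j,q_j).$$
We identify a state $s$ with the constant sequence. A plan is *feasible* if it has full length or is informative, that is
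$$T=M\qquad\text{or}\qquad\sum_sb(s)\min\{1,\Psi_{T+1}(s)\}\ge\delta.\tag{2}$$

Each rule is played for a *block* of $c$ rounds. Let $W_k$ be the state in the middle round of block $k$, when the chain starts from $b$. So $W_1\sim b\phi^{(c-1)/2}$, and $W$ has transition matrix $\phi^c$. The cost of the plan is
$$F_b(q)=\sum_{k=1}^T\ell(q_k)+\mathbb E\sum_{k=1}^Tg(W_k)\exp\big(-\lambda\Psi_k(W)/\varepsilon\big).\tag{3}$$
The second term charges every latent trajectory until the plan would notice it. We denote the minimum cost of a feasible plan by $F_b^*$.

> **Algorithm 1: mPlan.** Repeat the following phase.
> 1. Let $b$ be the current belief. Find a feasible plan $q$ with $F_b(q)\le F_b^*+1$.
> 2. For $k=1,\dots,T$, play $q_k$ for $c$ rounds.
> 3. After every round $t$, update the belief by Bayes' rule. If $\mathrm{TV}(b_{t+1},b)>1/6$, *interrupt* the phase.

For each $T$, the feasible plans form a polytope, which has a polynomial-size description with one auxiliary variable per state. The function $F_b$ is convex, because $\Psi_k(w)$ is linear in $q$. Its Lipschitz constant is polynomial, and its value and subgradient are computed by the forward–backward recursion for $W$. Step 1 therefore consists of $M$ convex programs, and takes time polynomial in $|\mathcal S|$, $K$, $|\mathcal X|$, and $\tau$.

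### 3.2 Uncertain Models

Suppose that the reward parameters $\theta$ and the matrix $\phi$ are drawn from a finitely supported prior, and that each candidate chain is stationary. Then $(\theta,\phi,S_t)$ is a stationary Markov chain, and we run mPlan on it. Theorem 1 below applies with $\kappa\le\tilde L$, where $p$ is maximized over the support. In this case, $\mathrm{OPT}(n)$ is the optimal regret of learning the model and tracking the state jointly.

## 4 Analysis

We first show that a plan can imitate any adaptive policy. We then reduce the regret of mPlan to the cost of its plans, and state the resulting bounds.

### 4.1 From Policies to Plans

**Lemma 1.** *Take any $M$-round policy, and let $R(w)$ be its expected regret on a fixed sequence $w\in\mathcal S^M$. For every belief $b$, there is a feasible plan such that*

*(a) $\sum_{k\le T}\ell(q_k)\le512\sum_sb(s)R(s)+3\beta\sqrt M$;*

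*(b) $\sum_{k\le T}g(w_k)\mathbf 1\{\Psi_k(w)\le2\varepsilon\}\le4R(w)+3\beta\sqrt M$ for all $w\in\mathcal S^M$;*

*(c) $b\{s:\Psi_T(s)\le\varepsilon\}\ge1/2$.*

The plan is obtained by running the policy against the reference model and averaging its rules. Part (b) holds for all trajectories at once, which is why we need no structure in $\phi$.

### 4.2 Regret Decomposition

Let $f(s)$ be the expected regret of a Bayes-optimal $M$-round policy, given $S_1=s$. Then $0\le f\le M$ and $\langle\nu,f\rangle=\mathrm{OPT}(M)$.

**Proposition 1.** *Suppose that $\Gamma\ge1$ and $F_b^*\le\Gamma(\langle b,f\rangle+\beta\sqrt M)$ for every belief $b$. Then the Bayes regret of mPlan is*
$$\mathcal{BR}(n)\le C\kappa\lambda^3\,\Gamma\,\frac{\tau}{M}\Big(\mathrm{OPT}(n)+\beta\sqrt{n\tilde L}\Big).$$

The proof has three steps.

**Step 1: A phase has regret of order $cF_b^*$.** With high probability, it ends before the true trajectory accumulates much surprise.

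**Step 2: There are few phases.** The entropy of the chain allows only $O(\lambda^2)$ phases in any $m$ rounds.

**Step 3: The optimal policy also starts over.** It does so in the first round and after every reset.

### 4.3 Regret Bounds

It remains to bound $\Gamma$. The plan imitates the optimal policy $c$ times more slowly, which makes a trajectory with $d$ switches about $c^d$ times more likely. Shortening the plans by a factor of $\tau^{1/d}$ makes $d$ switches negligible, but increases the number of phases by the same factor. We balance these two losses. If $M=0$ in either theorem below, every policy satisfies the stated bound.

**Theorem 1.** *Let $d=1+\lfloor\sqrt{\log\tau/\log c}\rfloor$ and $M=\lfloor\tau^{1-1/d}/(2c)\rfloor$. For every model in Section 2, the Bayes regret of mPlan is*
$$\mathcal{BR}(n)\le C\kappa\lambda^6\exp\big(C\sqrt{\log\tau\,\log\lambda}\big)\Big(\mathrm{OPT}(n)+\beta\sqrt{n\tilde L}\Big).$$

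The factor does not depend on the numbers of arms and contexts. For $|\mathcal S|\le n^{O(1)}$, it is $\kappa\exp(O(\sqrt{\log n\log\log n}))$. In the regime $p=O(1/n)$ discussed by Hong et al. (2020b), we have $\kappa=O(1)$ for every transition matrix. When $\alpha>0$, the factor stays bounded as $n\to\infty$, so the theorem also covers long-run average regret.

The factor improves if no switch is much more likely than it would be under a reset.

**Theorem 2.** *Suppose that $\alpha>0$, and that $\phi(s,s')\le\omega p\,\nu(s')$ for some $\omega\ge1$ and all $s\ne s'$. For $M=\lfloor\tau/(2c)\rfloor$, the Bayes regret of mPlan is*
$$\mathcal{BR}(n)\le C\,\omega\alpha^{-2}\lambda^9\Big(\mathrm{OPT}(n)+\beta\sqrt{n\tilde L}\Big).$$

For instance, switching to a uniformly random other state with probability $p\le1/2$ gives $\alpha=1$ and $\omega=2$.

## 5 Lower Bounds

In this section, an *efficient algorithm* receives the model and $n$, may randomize, and runs in time polynomial in $n$ and the size of the model. Both lower bounds use a single context and bounded scalar rewards, with no side signal.

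**Theorem 3.** *There is a constant $\gamma>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(N^{O(\log N)})$, no efficient algorithm guarantees*
$$\mathcal{BR}(n)=O\Big(\exp\big(\gamma\sqrt{\log n\log\log n}\big)\big(\mathrm{OPT}(n)+\sqrt{n\tilde L}\big)\Big).$$
*This holds even for models with $|\mathcal S|\le n^4$, $K\le n$, $\tilde L\le2$, and $\alpha\ge1/2$.*

So Theorem 1 is tight up to the constant in the exponent. The next result shows that $\kappa$ cannot be dropped from it.

**Theorem 4.** *Let $\gamma\in(0,1/2)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient algorithm guarantees $\mathcal{BR}(n)=O\big(|\mathcal S|^{1/2-\gamma}(\mathrm{OPT}(n)+\sqrt{n\tilde L})\big)$ on all models with $n\le|\mathcal S|^2$.*

Without context, mTS uses at most $|\mathcal S|$ arms. Its regret for bounded rewards is therefore $\tilde O(\sqrt{|\mathcal S|n\tilde L})$ by Min and Russo (2023). On unrestricted chains, it thus has essentially the best ratio of any efficient algorithm.

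## 6 Related Work

**Non-stationary Bandits.** Min and Russo (2023) bound the regret of Thompson sampling by the entropy rate of the optimal arm. Liu et al. (2023) discount information that expires quickly. Song et al. (2026) extend information-directed sampling (Russo and Van Roy, 2018) to information about future optimal arms, and show gains on examples. These works do not bound the ratio to the optimal regret. Zhou et al. (2021) learn an unknown hidden Markov bandit, and solve POMDPs as a subroutine.

**Latent Bandits.** Maillard and Mannor (2014) and Hong et al. (2020a) study a fixed latent state. That case is close to optimal decision trees (Gupta et al., 2017) and to Pandora's box with correlations (Chawla et al., 2021). We borrow from Hegedűs (1995) and Gupta et al. (2017) the idea of following the majority answer non-adaptively, and replanning when it fails. Our new ingredients concern a moving state. They are the cost (3), the trajectory-wise guarantee in Lemma 1, the tradeoff behind Theorem 1, and the matching reduction.

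**Planning.** General POMDPs are PSPACE-hard (Papadimitriou and Tsitsiklis, 1987). Golowich et al. (2023) give a quasi-polynomial planner under observability, which fails when an arm cannot tell two states apart. Guha et al. (2010) approximate the reward, rather than the regret, of restless bandits with independent arms.

**Techniques.** Change of measure against a reference model is used by Foster et al. (2021). Our choice of $s_z$ is the metric median described by Hsu and Sabato (2016). The Hellinger supermartingale in Lemma 4 is standard in density estimation (Zhang, 2006).

## 7 Conclusions

We characterized how well the Bayes-optimal policy of a non-stationary latent bandit can be approximated in polynomial time. For bounded $\kappa$, the ratio is $\exp(\Theta(\sqrt{\log n\log\log n}))$. Our results need a stationary chain and i.i.d. contexts, and they do not resolve regret below $\sqrt{n\tilde L}$. The constants in mPlan are far too large for direct use, and we have not evaluated it empirically. The best dependence on $\kappa$ remains open.

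## A Proofs

By (1) and Jensen's inequality, $|\mu_s(q)-\bar\mu(q)|\le\beta\sqrt{\psi(s,q)}$. Since $\Delta_s\ge0$, this implies
$$\Delta_s(q)\le g(s)+\ell(q)+\beta\sqrt{\psi(s,q)},\tag{4}$$
$$\ell(q)\le\Delta_s(q)+\beta\sqrt{\psi(s,q)}\qquad\text{if }V_s\ge v,\tag{5}$$
$$g(s)\le\Delta_s(q)+\beta\sqrt{\psi(s,q)}+\beta\sqrt{\psi(s',q)}\qquad\text{if }V_{s'}\le v.\tag{6}$$
We also use $2m\le\tau\le n$ and $2pm\le1$ throughout.

### A.1 Proof of Lemma 1

Extend the policy arbitrarily to all histories. Let $\mathbb P_w$ be the law of its run on the sequence $w$, and let $\bar{\mathbb P}$ be the law of its run against the reference model. For a run with rules $\pi_1,\dots,\pi_M$, write $\hat\Psi_k(w)=\sum_{j<k}\psi(w_j,\pi_j)$. Let $\varepsilon_0=2^{-11}$.

**Lemma 2.** *Let $\rho\in[M]$ be a random index and $E\subseteq\{\hat\Psi_\rho(w)\le\varepsilon_0\}$. Suppose that $E\cap\{\rho=k\}$ is determined by $\pi_1,\dots,\pi_k$ for every $k$. Then $|\mathbb P_w(E)-\bar{\mathbb P}(E)|\le1/32$.*

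*Proof.* Consider a hybrid environment that answers round $j$ from state $w_j$ if $\hat\Psi_{j+1}(w)\le\varepsilon_0$, and from the reference model otherwise. On $E$, it answers all rounds before $\rho$ from $w$. So it gives $E$ probability $\mathbb P_w(E)$.

Along every run, the per-round values of $h$ between the hybrid and the reference sum to at most $\varepsilon_0$. Backward induction with $(1-x)(1-y)\ge1-x-y$ shows that the laws of the two full runs have $1-h\ge1-\varepsilon_0$. Their total variation distance is thus at most $\sqrt{2\varepsilon_0}=1/32$. ∎

**Stopping the run.** Let $U_k=\sum_sb(s)\min\{1,\hat\Psi_k(s)\}$. Let $\rho$ be the first $k\in[M]$ with $U_{k+1}>2^{-18}$, or $M$ if there is none. Then $U_\rho\le2^{-18}$ always. Define
$$\bar R=\sum_sb(s)R(s),\qquad B=256\bar R+\beta\sqrt{2M},\qquad E=\Big\{\sum_{k\le\rho}\ell(\pi_k)\le B\Big\}.$$

We claim that $\bar{\mathbb P}(E)\ge7/8$. The states with $V_s\ge v$ and $R(s)\le4\bar R$ have $b$-mass at least $1/4$. Moreover, $\sum_sb(s)\bar{\mathbb P}(\hat\Psi_\rho(s)>\varepsilon_0)\le2^{-7}$. So one of these states, $s^+$, has $\bar{\mathbb P}(\hat\Psi_\rho(s^+)>\varepsilon_0)\le1/32$.

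On $E^c\cap\{\hat\Psi_\rho(s^+)\le\varepsilon_0\}$, we have $\sum_{k\le\rho}\psi(s^+,\pi_k)\le2$. Then (5) and the Cauchy–Schwarz inequality give $\sum_{k\le\rho}\Delta_{s^+}(\pi_k)>256\bar R$. By Markov's inequality, this event has probability at most $1/64$ under $\mathbb P_{s^+}$. Lemma 2 now yields $\bar{\mathbb P}(E^c)\le1/32+1/64+1/32<1/8$.

**The plan.** Let $T$ be the least $k$ with $\bar{\mathbb P}(\rho\le k)\ge1/4$. Then
$$\bar{\mathbb P}(E,\ \rho\le T)\ge1/8,\qquad\bar{\mathbb P}(E,\ \rho\ge T)\ge5/8.\tag{7}$$
Let $\pi^\circ$ be a rule that minimizes $\ell$. Set $\pi'_k=\pi_k$ if $E$ holds and $k\le\rho$, and $\pi'_k=\pi^\circ$ otherwise. Our plan is $q_k=\bar{\mathbb E}\pi'_k$ for $k\le T$.

If $T<M$, then $U_{\rho+1}>2^{-18}$ on the first event in (7). By concavity of $\min\{1,\cdot\}$, the sum in (2) is at least $2^{-18}/8=\delta$. So the plan is feasible.

**Part (a).** The second event in (7) is nonempty, so $T\ell(\pi^\circ)\le B$. Hence $\sum_{k\le T}\ell(\pi'_k)\le2B$ on every run, and (a) follows from the convexity of $\ell$.

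**Part (b).** Let $k\le T$ be the largest index with $\Psi_k(w)\le2\varepsilon$. On the second event in (7), $\pi'_j=\pi_j$ for all $j\le T$. So Markov's inequality gives
$$\bar{\mathbb P}(E,\ \rho\ge T,\ \hat\Psi_k(w)>\varepsilon_0)\le2\varepsilon/\varepsilon_0=1/8.$$
Therefore $E'=\{\rho\ge k,\ \hat\Psi_k(w)\le\varepsilon_0\}$ has $\bar{\mathbb P}(E')\ge1/2$. By Lemma 2 with the constant index $k$, we have $\mathbb P_w(E')\ge1/4$.

On $E'$, we have $U_k\le2^{-18}$, so some state $s'$ has both $V_{s'}\le v$ and $\hat\Psi_k(s')\le1$. Summing (6) shows that, on $E'$,
$$\sum_{j\le k}\Delta_{w_j}(\pi_j)\ge\sum_{j\le k}g(w_j)-2\beta\sqrt{2M}.$$
The right side is deterministic, and so it is at most $4R(w)$. This proves (b).

**Part (c).** Replace the plan by its shortest feasible prefix, which preserves (a) and (b). Then $\sum_sb(s)\min\{1,\Psi_T(s)\}<\delta$, and (c) follows from Markov's inequality. ∎

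### A.2 Proof of Proposition 1

We let mPlan run indefinitely, and bound the regret of all phases that start by round $n$. Let $\psi_t=\psi(S_t,\pi_t)$, where $\psi$ is the surprise function of the phase that contains round $t$.

**Lemma 3.** *On a finite interval of rounds, let $a_t\in[0,1]$ be determined by $\mathcal H_t$. Suppose that $\mathbb E[\sum_{u\ge t}a_u\mid\mathcal H_t]\le B$ for all $t$, where $B\ge1$. Then $\mathbb P(\sum_ta_t>3Bk)\le2^{-k}$ for every integer $k\ge0$.*

*Proof.* When the partial sum first exceeds $3B(k-1)$, it does so by at most $1$. By Markov's inequality, the remaining terms exceed $2B$ with conditional probability at most $1/2$. The claim follows by induction on $k$. ∎

Let $I_t$ be the mutual information between $S_t$ and $O_t=(X_t,A_t,Y_t)$ under their conditional law given $\mathcal H_t$.

**Lemma 4.** *Condition on $\mathcal H_t$, and let sums range over $t\le u<t+2m$. Then*
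$$\mathbb E\sum_uI_u\le2\lambda,\qquad\mathbb E\sum_u\psi_u\le96\lambda,\qquad\mathbb P\Big(\sum_u\psi_u>432\lambda^2\Big)\le\frac1m.$$

*Proof.* Since $p\le1/(2m)$, each row of $\phi$ has entropy at most $\log(2em|\mathcal S|)/(2m)$. So the trajectory $S_{t:t+2m}$ has conditional entropy at most $2\lambda$. The first claim follows from the chain rule.

Next, let $b$ be the belief at the start of the phase that contains round $u$. The balls that define $r(s,z)$ and $r(s_z,z)$ intersect, so $\psi(s,z)\le4r(s,z)$. The set $\{s':h_z(s,s')\ge r(s,z)\}$ has $b$-mass at least $1/3$. Its $b_u$-mass is at least $1/6$, because the phase has not been interrupted. Therefore
$$\psi(s,z)\le24\sum_{s'}b_u(s')h_z(s,s').$$
Let $p_{u,s}$ be the density of $O_u$ given $\mathcal H_u$ and $S_u=s$, and let $\bar p_u=\sum_sb_u(s)p_{u,s}$. Define $i_u=h(p_{u,S_u},\bar p_u)$ and $\bar i_u=\mathbb E[i_u\mid\mathcal H_u]$. The triangle inequality for $\sqrt h$ gives
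$$\psi_u\le48(i_u+\bar i_u).\tag{8}$$
Since $\bar i_u\le I_u/2$, the second claim follows. Lemma 3 with $B=\lambda$ and $k=2\lambda$ also gives $\mathbb P(\sum_u\bar i_u>6\lambda^2)\le1/(2m)$.

It remains to bound $\sum_ui_u$. Fix a trajectory $w$ of conditional probability $P(w)>0$. Given $w$, the product of the factors $e^{i_u}\sqrt{\bar p_u(O_u)/p_{u,w_u}(O_u)}$ is a supermartingale. The mixture likelihood satisfies $\prod_u\bar p_u(O_u)\ge P(w)\prod_up_{u,w_u}(O_u)$. Hence $\mathbb E[\exp(\sum_ui_u)\mid w]\le P(w)^{-1/2}$.

Let $x=1/(2\lambda)$. By Jensen's inequality, and then Hölder's inequality for $b_t$ and for each row of $\phi$,
$$\mathbb E\exp\Big(\frac1\lambda\sum_ui_u\Big)\le\sum_wP(w)^{1-x}\le|\mathcal S|^x\big(1+p^{1-x}|\mathcal S|^x\big)^{2m}\le\sqrt e\,\Big(1+\frac{\sqrt e}{2m}\Big)^{2m}<9.$$
So $\mathbb P(\sum_ui_u>3\lambda^2)\le9e^{-3\lambda}\le1/(2m)$. The third claim follows from (8). ∎

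**Step 1: Regret of a phase.** Condition on the history at the start of a phase with belief $b$ and plan $q$. We exclude two events.

- The total surprise in the phase exceeds $432\lambda^2$. By Lemma 4, this has probability at most $1/m$.
- Some block contains two switches. This has probability at most $M(pc)^2/2$.

A phase has regret at most $m$, so these events contribute at most $1+c/8$.

Outside of them, $W_j$ is the state in at least $c/2$ rounds of block $j$. So block $k$ is reached only if $(c/2)\Psi_k(W)\le432\lambda^2$. By the choice of $c$, this implies $\lambda\Psi_k(W)/\varepsilon\le1$, and hence $1\le3\exp(-\lambda\Psi_k(W)/\varepsilon)$.

We now sum (4) over the phase. Replacing $g(S_t)$ by $g(W_k)$ in block $k$ costs at most $c$ per switch, and at most $c/2$ in expectation. The square roots sum to at most $\sqrt{432\lambda^2m}\le c\sqrt M$. The expected regret of the phase is therefore at most
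$$3cF_b(q)+\beta c\sqrt M+c+1\le Cc\,\Gamma\big(\langle b,f\rangle+\beta\sqrt M\big).\tag{9}$$

**Step 2: Number of phases.** Fix a window of $m$ consecutive rounds and a round $t$ in it. Condition on $\mathcal H_t$, and consider the phases that start in the window at or after $t$. They lie in the $2m$ rounds from $t$ on.

Take one such phase, with first round $t_0$, and let the next phase start at $t_1$. Let $\xi$ indicate that it is interrupted, $\zeta$ that $S_{t_0:t_1}$ is not constant, and $\chi$ that it lasts $m$ rounds. We have
$$\mathrm{TV}(b_{t_1},b_{t_0})\le\mathbb P(S_{t_1}\ne S_{t_0}\mid\mathcal H_{t_1})+\mathrm{TV}\big(\mathbb P(S_{t_0}=\cdot\mid\mathcal H_{t_1}),\,b_{t_0}\big).$$
Since $\xi\le36\,\mathrm{TV}(b_{t_1},b_{t_0})^2$, Pinsker's inequality and the chain rule give
$$\mathbb E[\xi\mid\mathcal H_{t_0}]\le\mathbb E\Big[72\zeta+36\sum_{t_0\le u<t_1}I_u\,\Big|\,\mathcal H_{t_0}\Big].$$
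If $T=M$, then $\xi+\chi\ge1$. If $T<M$ and $\xi=\zeta=0$, then the total surprise in the phase is $c\Psi_{T+1}(S_{t_0})$. In both cases, feasibility implies
$$\delta\le\mathbb E\Big[\xi+\zeta+\chi+\sum_{t_0\le u<t_1}\psi_u\,\Big|\,\mathcal H_{t_0}\Big].$$

We sum the last two inequalities over the phases. The indicators $\chi$ sum to at most $1$, and the indicators $\zeta$ sum to at most $2pm\le1$ in expectation. By Lemma 4, the expected number of these phases is at most $C\lambda$. Now apply Lemma 3 to the indicators that a phase starts in a given round. It shows that at most $C\lambda^2$ phases start in the window, except with probability $m^{-2}$.

By stationarity, $\mathbb P(S_u=s,\,S_{u-1}\ne s)=\nu(s)(1-\phi(s,s))\le p\nu(s)$. So the maximum of $f(S_u)$ over the window has expectation at most $(1+pm)\langle\nu,f\rangle$. Summing over the phases that start in the window, we get
$$\mathbb E\sum\langle b_{t_0},f\rangle=\mathbb E\sum f(S_{t_0})\le C\lambda^2\,\mathrm{OPT}(M)+1.$$
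At most $2n/(cM)$ windows cover the horizon. Together with (9), this gives
$$\mathcal{BR}(n)\le C\lambda^2\,\Gamma\,\frac nM\big(\mathrm{OPT}(M)+\beta\sqrt M\big).\tag{10}$$

**Step 3: Comparison with the optimal policy.** We claim that
$$\frac n\tau\,\mathrm{OPT}(M)\le2\kappa\Big(\lambda\,\mathrm{OPT}(n)+\frac n\tau\Big).\tag{11}$$
Since $\mathrm{OPT}(M)\le\mathrm{OPT}(n)$, this is clear if $\kappa=\tilde L$ or $\tau=n$. So let $\kappa=1/\alpha$ and $\tau=1/p$, and consider the optimal $n$-round policy.

Given $\mathcal H_t$ and a reset in round $t$, the states from $t$ on form a stationary chain. So the conditional expected regret in rounds $t,\dots,t+M-1$ is at least $\mathrm{OPT}(M)$. Let $Z_u$ count the resets in the $M$ rounds that end with $u$. Summing over $2\le t\le n-M+1$ gives
$$\alpha p(n-M)\,\mathrm{OPT}(M)\le\sum_{u=1}^n\mathbb E\big[Z_u\Delta_{S_u}(\pi_u)\big]\le\lambda\,\mathrm{OPT}(n)+\sum_{u=1}^n\mathbb E\,e^{Z_u-\lambda}.$$
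Each $Z_u$ is binomial with mean at most $1/2$, so $\mathbb Ee^{Z_u-\lambda}\le e^{1-\lambda}\le1/\tau$. As $n-M\ge n/2$, this proves (11).

The proposition follows from (10), (11), and $n/\tau\le(n/\tau)\sqrt M\le\sqrt{n\tilde L}$. ∎

### A.3 Proof of Theorem 1

Assume first that $M\ge1$. Fix $b$, and take the plan of Lemma 1 for the policy that defines $f$. In this proof and the next, $S_{1:M}$ denotes a chain with matrix $\phi$ that starts from $b$.

From any state, this chain stays constant with probability at least $(1-p)^M\ge1/2$. So $R(s)\le2f(s)$. Let $\Phi=4\langle b,f\rangle+3\beta\sqrt M$. Averaging part (b) of the lemma gives
$$\mathbb E\sum_{k\le T}g(S_k)\mathbf 1\{\Psi_k(S)\le2\varepsilon\}\le\Phi.\tag{12}$$
Part (a) and $Me^{-\lambda}\le1$ give
$$F_b^*\le C\Phi+\mathbb E\sum_{k\le T}g(W_k)\mathbf 1\{\Psi_k(W)\le\varepsilon\}.\tag{13}$$

Recall that $W$ is sampled from $m$ rounds of a chain that starts from $b$. Call this underlying trajectory *regular* if it has no switch before the first sampled round, and at most one switch between consecutive sampled rounds. It is irregular with probability at most $pc+M(pc)^2/2\le1/M$. If a prefix $w_{1:k}$ has $j$ switches, then
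$$\mathbb P(\text{regular},\ W_{1:k}=w_{1:k})\le b(w_1)\prod_{u:\,w_u\ne w_{u-1}}c\,\phi(w_{u-1},w_u)\le2c^j\,\mathbb P(S_{1:k}=w_{1:k}).\tag{14}$$
Inequalities (12)–(14) hold for any admissible $M$.

For the present $M$, we have $pm\le\tau^{-1/d}$. So the underlying trajectory has $d$ or more switches with probability at most $(pm)^d\le1/M$. These trajectories and the irregular ones contribute at most $2$ to the expectation in (13). By (12) and (14), the others contribute at most $2c^{d-1}\Phi$.

Proposition 1 therefore applies with $\Gamma=Cc^{d-1}$. Since $\tau/M\le4c\tau^{1/d}$, its factor is at most
$$C\kappa\lambda^3c^d\tau^{1/d}\le C\kappa\lambda^3c\,\exp\big(2\sqrt{\log\tau\,\log c}\big).\tag{15}$$
The theorem follows from $c\le C\lambda^3$ and $\log c\le C\log\lambda$.

If $M=0$, then $\tau<2c\tau^{1/d}$. Every policy has regret at most $n\le\sqrt\tau\sqrt{n\tilde L}$, and $\sqrt\tau$ is bounded by the left side of (15). ∎

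### A.4 Proof of Theorem 2

If $M=0$, then $\tau<2c$ and the claim is trivial as above. Otherwise, we bound the expectation in (13) differently. Irregular trajectories contribute at most $1$. By (12) and (14), regular ones contribute at most $2\Phi$ through the terms in which $W_{1:k}$ is constant.

In each remaining term, the last switch of $W_{1:k}$ is at some index $u$ and enters some state $s$. By a union bound over $c$ transitions, $\mathbb P(W_u=s\ne W_{u-1})\le c\omega p\,\nu(s)$. So these terms contribute at most $c\omega p\,\Sigma$, where
$$\Sigma=\sum_{2\le u\le k\le T}\ \sum_s\nu(s)g(s)\,\mathbf 1\Big\{\sum_{j=u}^{k-1}\psi(s,q_j)\le\varepsilon\Big\}.$$

For each pair $(u,s)$, consider the event that $\Psi_T(S_1)\le\varepsilon$, that the chain $S$ is reset to $s$ in round $u$, and that it has no other reset or switch. These events are disjoint. By part (c) of Lemma 1, each has probability at least
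$$\tfrac12\,\alpha p\,\nu(s)(1-2p)^M\ge\tfrac14\,\alpha p\,\nu(s).$$
On this event, $\Psi_k(S)\le2\varepsilon$ whenever the indicator in $\Sigma$ equals $1$. So (12) gives $\alpha p\Sigma/4\le\Phi$.

Proposition 1 therefore applies with $\Gamma=Cc\omega/\alpha$. The claim follows from $\tau/M\le4c$ and $\kappa\le1/\alpha$. ∎

### A.5 Proof of Theorem 3

We use the hardness of set cover (Raz and Safra, 1997; Dinur and Steurer, 2014). For some constant $\gamma_0>0$, the following problem is NP-hard. Given a set system with $N$ elements and sets in total, and an integer $r\le N$, distinguish two cases:

- *Yes:* some $r$ sets cover all elements.
- *No:* no $\gamma_0r\log N$ sets cover all elements.

Let $G=\lfloor(\gamma_0/2)\log N\rfloor$, and assume that $N$ is large. Take $Z$ disjoint copies of the system, with universe $\mathcal U$, and let $r'=Zr$. Note that $|\mathcal U|\le ZN$. In the yes case, $r'$ sets cover $\mathcal U$. In the no case, a copy can be covered only by more than $2Gr$ sets, and so
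$$\text{any }Gr'\text{ sets leave at least }Z/2\text{ elements uncovered.}\tag{16}$$

Our models have rewards in $\{0,\frac12,1\}$ and a finite side signal. To remove the signal, encode it as a number in $(0,\frac14)$ and add this number to the reward with a random sign. This changes neither the means nor the available information.

**Parameters.** Let $k$ be the least integer with $(G/4)^k\ge N^3$, and set
$$a=4GN,\qquad Q=a^kk!,\qquad Z=Q^2,\qquad n=ar',\qquad J=n/Q.$$
Then $J$ is an integer and $\sqrt n\le J\le r'$. Since $k=O(\log N/\log\log N)$, we have $\log n=O(\log^2N/\log\log N)$. Hence
$$\sqrt{\log n\log\log n}=O(\log N).\tag{17}$$

**The model.** A state consists of a label in $[n]$, a stage $j\in\{0,\dots,k+1\}$, an element $u\in\mathcal U$, and a secret $y\in[J]$. There are two kinds of transitions, and each has probability $1/(2n)$ per round. Otherwise the state stays.

- The whole state is redrawn uniformly.
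- The stage *advances* by one. From stage $k+1$ it returns to $0$, and the other three coordinates are then redrawn uniformly.

The uniform distribution is stationary, $\tilde L\le2$, and $\alpha\ge1/2$.

Every pull displays the label. There is one arm for each set. It pays $1/2$, and it displays $y$ if $1\le j\le k$ and the set contains $u$. There are also $J$ *guess* arms. Guess $y$ pays $1/2$ in stages $1,\dots,k$ and pays $1$ in stage $k+1$. In all other cases, a guess pays $0$. The model has $|\mathcal S|\le n^4$ and $K\le n$.

**Yes case.** At the start, and whenever the label changes, try all $J$ guesses. Then cycle through the cover. As soon as $y$ is found, play guess $y$ until the label changes.

Each restart costs at most $J+1$, and there are at most $2$ in expectation. There is no other regret, unless a redraw repeats the label or stages $1,\dots,k$ are traversed in fewer than $2r'$ rounds. The first event has probability at most $1/n$. The second requires an advance that is followed by $k$ more within $2r'$ rounds. Its probability is at most $\binom{2r'}{k}(2n)^{-k}\le1/Q$. Thus
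$$\mathrm{OPT}(n)\le2(J+1)+1+J\le6J.$$

**No case.** It suffices to consider a deterministic policy and to fix the initial label. The *null run* is the sequence of arms pulled when the chain starts in stage $0$ and makes no transition. It does not depend on $u$ or $y$. This event has probability at least $1/(3(k+2))$, and on it every guess has regret $1/2$. If the null run contains more than $NJ/4$ guesses, the Bayes regret is at least $NJ/(24(k+2))$.

Otherwise, divide the horizon into $N$ intervals, each with four quarters of length $Gr'$. At least $N/2$ intervals contain at most $J/2$ guesses of the null run. Fix one of them.

Suppose that the chain starts in stage $0$, advances in a round $t$ of the second quarter, advances in $k$ of the next $Gr'$ rounds, and makes no other transition. These timings have total probability at least
$$\frac1{3(k+2)}\cdot\frac{Gr'}{2n}\binom{Gr'}{k}(2n)^{-k}\ \ge\ \frac{(G/4)^k}{24(k+2)NQ}\ \ge\ \frac{N^2}{24(k+2)Q},$$
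where we used $\binom{Gr'}k\ge(Gr'/2)^k/k!$.

Given the timing, $u$ and $y$ are independent and uniform. By (16), the sets of the null run in rounds $t,\dots,t+Gr'-1$ miss $u$ with probability at least $1/(2N)$. The guesses of the null run in the interval miss $y$ with probability at least $1/2$. When both happen, the policy follows the null run until the interval ends. It then has regret at least $Gr'/2=n/(8N)$ in the last quarter.

The events for different intervals are disjoint. So the Bayes regret is at least
$$\frac N2\cdot\frac{N^2}{24(k+2)Q}\cdot\frac1{4N}\cdot\frac n{8N}=\frac{NJ}{1536(k+2)}.$$

**Conclusion.** By (17), a small enough constant $\gamma$ gives $\exp(\gamma\sqrt{\log n\log\log n})\le\sqrt N$. An algorithm with the stated guarantee then has regret $O(\sqrt NJ)$ in the yes case. Every policy has regret $\Omega(NJ/k)$ in the no case. Averaging $\mathrm{poly}(n)$ simulated runs estimates the regret to within $1$ with high probability. This separates the two cases in time $\mathrm{poly}(n)=N^{O(\log N)}$. ∎

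### A.6 Proof of Theorem 4

We use the same set cover problem, now with
$$Z=N^{\lceil3/\gamma\rceil},\qquad k=\lceil6\log Z\rceil,\qquad p=k/(2r'),\qquad n=Z^2.$$
A state consists of a stage in $[k+1]$ and an element $u\in\mathcal U$. The stage advances with probability $p$ per round. From stage $k+1$ it returns to $1$ and $u$ is redrawn uniformly, which starts a new *cycle*. The uniform distribution is stationary, and $Z\le|\mathcal S|\le(k+1)ZN$.

There is one arm for each set and one guess arm for each element. Every pull displays the stage. In stages $1,\dots,k$, all arms pay $1/2$, and a set that contains $u$ displays it. In stage $k+1$, guess $u$ pays $1$ and all other arms pay $0$. The first $k$ stages of a cycle last $2r'$ rounds in expectation.

**Yes case.** In each cycle, go through the cover until $u$ is displayed, and then play guess $u$. By the Chernoff bound, the first $k$ stages last at most $r'$ rounds with probability at most $e^{-k/6}\le1/Z$. Each such cycle, and also the initial partial cycle, has expected regret at most $1/p$. At most $pn$ cycles start in expectation. So $\mathrm{OPT}(n)\le1/p+n/Z$, and
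$$\mathrm{OPT}(n)+\sqrt{n\tilde L}=O(Z^{3/2}\sqrt k).$$

**No case.** Fix a deterministic policy and a cycle that starts by round $n/2$. Let $x=\lfloor Z/(4k)\rfloor$. With probability at least $1/4$, the first $k$ stages last at most $4r'$ rounds and the last stage lasts at least $x$ rounds. Condition on such durations and on the earlier history.

Follow the run in which no set contains $u$ and no guess in the last stage is correct. By (16), at least $Z/2-x\ge Z/4$ elements are neither covered in the first $k$ stages nor guessed in the first $x$ rounds of the last stage. If $u$ is one of them, the policy follows this run and has regret at least $x$. So the cycle has expected regret at least $x/(16N)$.

A cycle starts in any given round with probability $p/(k+1)\ge1/(4r')$. Therefore $\mathrm{OPT}(n)=\Omega(Z^2/(kN^2))$.

**Conclusion.** The ratio between the two cases is $\Omega(Z^{1/2}/(k^{3/2}N^2))$. Since $Z^\gamma\ge N^3$, it exceeds $|\mathcal S|^{1/2-\gamma}$ by an unbounded factor. The model and the horizon have size polynomial in $N$. Simulating the algorithm as in Section A.5 would therefore give $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
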